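\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{paralist}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\DeclareMathOperator{\ed}{ed}
\DeclareMathOperator{\mis}{mis}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\Len}{Len}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Wasserstein Weisfeiler--Lehman Alignment of Arbitrary Graphs\\ from $O(\log\log n)$ Noisy Gaussian Attributes}
\author{Claude}
\date{Autonomous unpublished manuscript}

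\begin{document}

\maketitle

\begin{abstract}
The Wasserstein Weisfeiler--Lehman method compares two graphs by averaging node attributes over neighbourhoods and transporting one set of node embeddings onto the other. We ask whether such a transport plan provably aligns the edges.
We consider two \emph{arbitrary} $n$-node graphs with a hidden node correspondence. Each node has $m$ standard Gaussian attributes, which have a fixed correlation $\eta\in(0,1)$ along the correspondence and are otherwise independent.
Matching nodes by their attributes alone needs $m$ of order $\log n$. We prove that $m=O(\log\log n)$ suffices for three tasks, in polynomial time and with high probability.
First, after a feature map, one degree-weighted Weisfeiler--Lehman iteration and $L^2$-optimal transport give an alignment with at most $3+\varepsilon$ times as many edge edits as the hidden one, plus $n\polylog n$.
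Second, a constrained transport plan matches the hidden number of edits up to an $\varepsilon$ fraction of the edges, plus $n\polylog n$.
Third, if the hidden correspondence is an isomorphism, then an exact isomorphism can be found, for every graph.
For the second task, the threshold is $m=\log\log n/\log\frac{1}{1-\eta^2}$. For small $\varepsilon$ it is sharp up to an additive constant, unless NP has randomised subexponential-time algorithms.
\end{abstract}

\section{Introduction}

The most direct way to compare two graphs is to align their nodes and count the edges that disagree. The minimum count is the graph edit distance. It is NP-hard to compute, and no polynomial-time algorithm is known even for deciding whether it is zero. Graph kernels avoid this difficulty by comparing local patterns, such as Weisfeiler--Lehman~(WL) labels~\cite{shervashidze}. Togninalli et al.~\cite{wwl} combined the two points of view for graphs with continuous attributes. Their Wasserstein Weisfeiler--Lehman~(WWL) method propagates the attributes by averaging and then couples the nodes by optimal transport.

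This raises two questions:
\begin{inparaenum}[(1)]
\item The transport plan sees the edges only through the node embeddings. Does it nevertheless align them? An experiment on perturbed random graphs in~\cite{wwl} suggests robustness to edge edits, but there is no guarantee.
\item As its authors point out, the continuous scheme is not an isomorphism test. Can inexact attributes be used to find isomorphisms that WL refinement misses~\cite{cfi}?
\end{inparaenum}

Both questions are trivial when the attributes identify the nodes, and both contain the classical problems when the attributes are useless. What matters is therefore \emph{how much} information the attributes must carry. We study this in a model where the graphs, their correspondence $\pi$, and the edits are all chosen by an adversary. Only the attributes are random: they are $m$-dimensional Gaussian vectors with a fixed correlation $\eta$ along $\pi$. By themselves, such attributes reveal most of $\pi$ only when $m$ is of order $\log n$~\cite{dck}. We show that exponentially fewer attributes suffice to align the edges. In this model, with high probability and for every fixed $\varepsilon>0$, our contributions are the following:
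\begin{compactitem}
\item We prove that a variant of the WWL plan makes at most $3+\varepsilon$ times as many edits as $\pi$, plus $n\polylog n$, from $m=O(\log\log n)$ attributes (Theorem~\ref{th:plan}).
\item We give a polynomial-time algorithm whose edits exceed those of $\pi$ by at most an $\varepsilon$ fraction of the edges, plus $n\polylog n$, once $m\geq \log\log n/\log\frac1{1-\eta^2}+O(1)$ (Theorem~\ref{th:scheme}).
\item We show that, with the same number of attributes, an exact isomorphism can be found in polynomial time whenever $\pi$ is one (Theorem~\ref{th:iso}). No assumption is made on degrees, symmetries, or neighbourhoods.
\item We prove that, for small $\varepsilon$, the second guarantee is out of reach of every polynomial-time algorithm once a constant number of attributes is removed, unless NP has randomised subexponential-time algorithms (Theorem~\ref{th:hard}).
\end{compactitem}

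\section{Background: graph edit distance and Wasserstein distance}

This section fixes the notation and the model, and reviews the closest earlier work.

\subsection{Graph edit distance}

Let $G=(V,E)$ and $G'=(V',E')$ be simple graphs with $n$ nodes each and adjacency matrices $A$ and $B$. We write $\cN(u)$ for the neighbourhood of $u$ and put $\cE=|E|+|E'|$. An \emph{alignment} is a bijection $\sigma\colon V\to V'$. Its edit cost is
\[
\ed(\sigma)=\bigl|\bigl\{\{u,w\} : A_{uw}\neq B_{\sigma(u)\sigma(w)}\bigr\}\bigr|,
\]
and the graph edit distance is $\min_\sigma\ed(\sigma)$.

\begin{definition}[Noisy attributes]
\label{def:model}
Fix $\eta\in(0,1)$. Let $G$, $G'$, and an alignment $\pi$ be arbitrary. Draw independent standard Gaussian vectors $a(u),z(u)\in\R^m$ for $u\in V$, and set
\[
a'(\pi(u))=\eta\,a(u)+\sqrt{1-\eta^2}\,z(u).
\]
An algorithm receives $G,G',a,a'$ and $\eta$, but not $\pi$. The \emph{strength} of the attributes is $\Lambda=(1-\eta^2)^{-m}$.
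\end{definition}

Our bounds compare $\ed(\sigma)$ with $\ed(\pi)$. When $\pi$ is optimal, they are approximation guarantees for the edit distance. Recovering $\pi$ itself is impossible in general, since the graphs may have many automorphisms. Throughout, $\eta$ is constant, $n$ is sufficiently large, and logarithms are natural unless a base is shown. Algorithms handle real numbers to polynomially many bits.

Without attributes, Arora, Frieze and Kaplan~\cite{afk} approximate the edit distance within $\varepsilon n^2$ in time $n^{O(\varepsilon^{-2}\log n)}$. Dahan et al.~\cite{dahan} recently replaced the $\log n$ in the exponent by the VC dimension of the graphs. An error of $\varepsilon n^2$ is informative only for dense graphs. For sparse graphs, even aligning nearly isomorphic inputs is conditionally hard~\cite{owwz}. Exact isomorphism is solvable in quasipolynomial time~\cite{babai16}, and in polynomial time after a random perturbation of the edges~\cite{akm}.

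Alignment with correlated node features has been analysed for random graph models~\cite{yarandi,huang}. The closest algorithm to our first one is due to Liu and Austern~\cite{liu}, who average features over neighbourhoods and solve an assignment problem on random intersection graphs. Worst-case instances with noisy side information have been studied for constraint satisfaction~\cite{gmm,cdglp}, where each Boolean variable comes with a noisy copy of its value. In our setting, the image of a node takes $\log_2 n$ bits to specify, whereas its attributes carry only $O(\log\log n)$ bits about it.

\subsection{Wasserstein distance}

Let $(f_u)_{u\in V}$ and $(f'_v)_{v\in V'}$ be vectors in a Euclidean space, each of mass $1/n$. A transport plan between them is $1/n$ times a doubly stochastic matrix. Some optimal plan is a permutation, so the $L^2$-Wasserstein distance satisfies
\begin{equation}
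\label{eq:w2}
W_2^2=\min_\sigma\frac1n\sum_{u\in V}\|f_u-f'_{\sigma(u)}\|^2 .
\end{equation}
We call any minimiser a \emph{Wasserstein alignment}. Equivalently, it maximises $\sum_u\langle f_u,f'_{\sigma(u)}\rangle$.

\section{Wasserstein distance on lifted attributes}
\label{sec:method}

The method has three steps:
\begin{inparaenum}[(1)]
\item lift each attribute vector by a fixed feature map,
\item propagate the lifted attributes for one iteration, and
\item solve a transport problem.
\end{inparaenum}
Algorithm~\ref{alg:main} collects them.

\subsection{Generating node embeddings}

\textbf{The lift.} We use a map $\varphi$ built from normalised Hermite polynomials, given explicitly in Appendix~\ref{app:overlap}. Although $\varphi$ cannot recognise a single node, sums of its values recognise large \emph{sets} of nodes. For $x\in\R^V$ and $y\in\R^{V'}$, define the observable quantity
\[
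\omega(x,y)=\Bigl\langle\sum_{u\in V}x_u\,\varphi(a(u)),\ \sum_{v\in V'}y_v\,\varphi(a'(v))\Bigr\rangle .
\]

\begin{lemma}[Overlap estimation]
\label{lem:overlap}
There are constants $C_0$ and $C_1=C_1(\eta)\geq2$ with the following property. Let $t=(\log n)^{C_1}$, let $(\log n)^{-2}\leq\zeta\leq1/2$, and suppose $\Lambda\geq C_0\zeta^{-2}\log n$. Then there is an efficiently computable map $\varphi\colon\R^m\to\R^p$ with $p\leq t$, not depending on the graphs, such that any fixed $x\in[-1,1]^V$ and $y\in[-1,1]^{V'}$ satisfy
\[
\Bigl|\omega(x,y)-\sum_{u\in V}x_u\,y_{\pi(u)}\Bigr|\leq\zeta\bigl(\|x\|^2+\|y\|^2\bigr)+t
\]
with probability at least $1-n^{-8}$.
\end{lemma}
\textit{Proof.} See Appendix~\ref{app:overlap}.

We call $\zeta$ the \emph{accuracy} of the lift. The idea that the empirical distribution on a neighbourhood is far more informative than one sample from it underlies degree profiles~\cite{dmwx} and tree correlation tests~\cite{gms} for random graphs. Lemma~\ref{lem:overlap} applies to arbitrary signed sets, which we need in order to compare nodes with almost equal neighbourhoods.

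\textbf{Propagation.} On unweighted graphs, the scheme of~\cite{wwl} is
\[
a^{h+1}(u)=\frac12\Bigl(a^h(u)+\frac1{\deg(u)}\sum_{w\in\cN(u)}a^h(w)\Bigr).
\]
We start it from $a^0=\varphi\circ a$ and use a degree-weighted combination of iterations $0$ and $1$.

\begin{definition}[Lifted WL embedding]
The embedding of $u\in V$ is
\[
f_u=\deg(u)\bigl(2a^1(u)-a^0(u)\bigr)=\sum_{w\in\cN(u)}\varphi(a(w)),
\]
with $f_u=0$ for isolated nodes. The embeddings $f'_v$ of $G'$ are defined in the same way. The \emph{score matrix} is $S_{uv}=\langle f_u,f'_v\rangle$.
\end{definition}

\subsection{Computing the transport plan}

By Lemma~\ref{lem:overlap}, the score $S_{uv}$ estimates $|\pi(\cN(u))\cap\cN(v)|$ within
\[
T_{uv}=\zeta\bigl(\deg(u)+\deg(v)\bigr)+t .
\]
We use the scores in two ways. The \emph{plain} variant returns a Wasserstein alignment. The \emph{constrained} variant looks for a plan that moves at least the estimated amount of mass from each $\cN(u)$ into each $\cN(v)$, and then rounds it. Turning a quadratic objective into linear constraints by means of estimates follows~\cite{afk}; related programs are used in~\cite{gmm,cdglp}.

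\begin{algorithm}[tb]
\caption{Compute a lifted WWL alignment}
\label{alg:main}
\begin{algorithmic}
\STATE {\bfseries Input:} Attributed graphs $(G,a)$ and $(G',a')$; accuracy $\zeta$.
\STATE {\bfseries Output:} An alignment $\sigma$.
\STATE Compute the embeddings $f$, $f'$ and the score matrix $S$.
\STATE \textbf{Plain variant:} return a minimiser of Equation~\ref{eq:w2}.
\STATE \textbf{Constrained variant:} find a doubly stochastic $X$ with $AXB\geq S-T$ entrywise, round it to a matching by Proposition~\ref{prop:round}, and extend the matching arbitrarily to a bijection.
\end{algorithmic}
\end{algorithm}

\textbf{Computational complexity.} The embeddings have polylogarithmic dimension, so the plain variant is dominated by one assignment problem and takes $O(n^3)$ arithmetic operations. The constrained variant solves a linear program with $O(n^2)$ variables and constraints.

\section{From Wasserstein plans to alignments}
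\label{sec:results}

We now state what these plans achieve. All three theorems concern the model of Definition~\ref{def:model}, hold for every choice of $G$, $G'$ and $\pi$, and have failure probability at most $1/n$.

\begin{theorem}[The plain plan]
\label{th:plan}
For every $\varepsilon\in(0,1)$ there is $C=C(\eta,\varepsilon)$ such that the following hold.
\begin{compactenum}[(a)]
\item If $\Lambda\geq C\log n$ and $\zeta=\varepsilon/12$, then every Wasserstein alignment $\sigma$ of the lifted WL embeddings satisfies
\[
\ed(\sigma)\leq3\ed(\pi)+\varepsilon\,\cE+n(\log n)^C .
\]
\item If $\Lambda\geq C(\log n)^3$ and $\zeta=\varepsilon/(32\lceil\log_2n\rceil)$, then every such $\sigma$ satisfies
\[
\ed(\sigma)\leq(3+\varepsilon)\ed(\pi)+n(\log n)^C .
\]
\end{compactenum}
\end{theorem}

The proof is in Appendix~\ref{app:plan}. In part~(b), the error does not grow with the number of edges, even though the error of a single score can grow with the degrees. The reason is that these errors cancel along the cycles of $\pi^{-1}\sigma$. The constrained variant removes the factor $3$ from part~(a).

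\begin{theorem}[An approximation scheme]
\label{th:scheme}
For every $\varepsilon\in(0,1)$ there is $C=C(\eta,\varepsilon)$ such that, if $\Lambda\geq C\log n$, the constrained variant with $\zeta=\varepsilon/12$ runs in randomised polynomial time and returns $\sigma$ with
\[
\ed(\sigma)\leq\ed(\pi)+\varepsilon\,\cE+n(\log n)^C .
\]
\end{theorem}

The proof is in Appendix~\ref{app:scheme}. When $\ed(\pi)=0$, a different use of the same overlap estimates removes the error altogether.

\begin{theorem}[Exact isomorphism]
\label{th:iso}
There are a constant $C$ and a polynomial-time algorithm such that, if $\Lambda\geq C\log n$ and $\pi$ is an isomorphism, the algorithm returns an isomorphism from $G$ to $G'$.
\end{theorem}

The proof is in Appendix~\ref{app:iso}. Noisy attributes cannot simply be hashed into labels, because corresponding nodes would receive different labels. Instead, we use Lemma~\ref{lem:overlap} to locate $\pi(u)$ approximately, in a metric defined by the two-dimensional WL algorithm. We then show that chains of close points in this metric have small diameter. This converts approximate locations into exact labels. After refining these labels and complementing dense blocks, every connected component has label classes of polylogarithmic size. Babai's quasipolynomial algorithm~\cite{babai16} then only has to be run on inputs of that size.

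\textbf{Attributes that depend on the graph.} The three theorems use the attributes only through Lemma~\ref{lem:overlap}. In Appendix~\ref{app:smooth}, we show that they also hold, still with $m=O(\log\log n)$, for adversarial attributes that have been perturbed by uniform noise.

\section{Theoretical evaluation}
\label{sec:eval}

We next ask whether more iterations, another ground distance, or an entirely different algorithm could manage with weaker attributes.

\subsection{Lower bounds}

We use the following hypothesis, which is implied by the randomised exponential time hypothesis:
\begin{equation}
\label{eq:hyp}
\mathrm{NP}\not\subseteq\bigcap_{\beta>0}\mathrm{BPTIME}\bigl(2^{N^\beta}\bigr).\tag{H}
\end{equation}

\begin{theorem}
\label{th:hard}
Assume~\eqref{eq:hyp}. There is an absolute constant $\varepsilon_0>0$, and for every $\eta$ a constant $c>0$, such that in neither of the following settings can a randomised polynomial-time algorithm guarantee $\ed(\sigma)\leq\ed(\pi)+\varepsilon_0\,\cE$ with probability at least $1/2$:
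\begin{compactenum}[(a)]
\item $\Lambda\leq c\log n$, for graphs with $\cE=\Theta(n^{3/2})$;
\item $\Lambda\leq n^c$, for graphs of maximum degree at most $4$.
\end{compactenum}
\end{theorem}
\textit{Proof.} See Appendix~\ref{app:hard}.

Each additional attribute multiplies $\Lambda$ by $1/(1-\eta^2)$. Theorem~\ref{th:scheme}, applied with $\varepsilon/2$, and Theorem~\ref{th:hard}(a) therefore locate the threshold within a window of constant width.

\begin{corollary}[Sharp threshold]
Fix $\eta$ and $0<\varepsilon\leq\varepsilon_0$, and let
\[
m^*=\frac{\log\log n}{\log\frac1{1-\eta^2}} .
\]
Consider the task of finding $\sigma$ with $\ed(\sigma)\leq\ed(\pi)+\varepsilon\,\cE$, with probability at least $1/2$, on all instances with $\cE\geq n^{4/3}$. There is a constant $C$ such that the task is solvable in randomised polynomial time if $m\geq m^*+C$. Under~\eqref{eq:hyp}, it is not if $m\leq m^*-C$.
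\end{corollary}

\subsection{Discussion}

For this task, and under~\eqref{eq:hyp}, one propagation step followed by constrained transport needs only a constant number of attributes more than the best polynomial-time algorithm. Theorem~\ref{th:hard}(b) shows moreover that the term $n\polylog n$ in Theorem~\ref{th:scheme} cannot be replaced by $o(n)$, even with a small multiple of $\log n$ attributes.

\paragraph{Comparison with the original WWL method}
The plain variant differs from~\cite{wwl} in three ways: it lifts the attributes, it uses a degree-weighted combination of iterations, and it uses the $L^2$- rather than the $L^1$-Wasserstein distance. Our guarantees concern the alignment produced by this variant. They do not concern classification accuracy or the definiteness of the kernel. They are also asymptotic, and we have not optimised the polylogarithmic factors.

\section{Conclusion}

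With $O(\log\log n)$ noisy Gaussian attributes per node, WL propagation and optimal transport approximately align the edges of arbitrary graphs, and an exact isomorphism can be found in polynomial time when the attributes are correlated along one. For the approximation scheme, the number of attributes is optimal up to an additive constant under~\eqref{eq:hyp}. Our lower bound does not apply to Theorem~\ref{th:plan} or Theorem~\ref{th:iso}. In particular, we leave open whether a constant number of noisy attributes suffices for isomorphism of all graphs. We also do not know whether the factor $3+\varepsilon$ in Theorem~\ref{th:plan}(b) can be lowered to $1+\varepsilon$ by another algorithm.

\appendix

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:overlap}}
\label{app:overlap}

We need a tail bound for $U$-statistics. It is Theorem~3.3 of~\cite{glz} combined with the decoupling inequality of~\cite{dlp}.

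\begin{proposition}[\cite{glz,dlp}]
\label{prop:glz}
Let $\xi_1,\dots,\xi_n$ be independent. For $u\neq w$, let $g_{uw}(\xi_u,\xi_w)$ be bounded, with mean zero in each argument when the other is fixed. For an absolute constant $K$ and every $r\geq1$, with probability at least $1-Ke^{-r}$,
\[
\Bigl|\sum_{u\neq w}g_{uw}(\xi_u,\xi_w)\Bigr|\leq K\bigl(b_1r^{1/2}+b_2r+b_3r^{3/2}+b_4r^2\bigr).
\]
Here $b_1^2=\sum_{u\ne w}\EE g_{uw}^2$, $b_4=\max_{u\neq w}\|g_{uw}\|_\infty$, and
\begin{align*}
b_2&=\sup\Bigl\{\sum_{u\neq w}\EE\,g_{uw}(\xi_u,\xi_w)q_u(\xi_u)q'_w(\xi_w):\ \sum_u\EE q_u^2\leq1,\ \sum_w\EE (q'_w)^2\leq1\Bigr\},\\
b_3^2&=\max\Bigl\{\sup_{u,\xi}\sum_{w\ne u}\EE g_{uw}(\xi,\xi_w)^2,\ \sup_{w,\xi}\sum_{u\ne w}\EE g_{uw}(\xi_u,\xi)^2\Bigr\}.
\end{align*}
\end{proposition}

\begin{proof}[Proof of Lemma~\ref{lem:overlap}]
\emph{The feature map.} Discard coordinates until $m$ is the least integer with $\Lambda\geq C_0\zeta^{-2}\log n$. Then $m=O(\log\log n)$, with a constant depending only on $\eta$.

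Let $h_\alpha$, $\alpha\in\mathbb{N}_0^m$, be the orthonormal Hermite polynomials. For a corresponding pair $(a,a')$ of attribute vectors, we have $\EE h_\alpha(a)h_\alpha(a')=\eta^{|\alpha|}$. Hypercontractivity gives $\EE h_\alpha(a)^4\leq9^{|\alpha|}$; see~\cite{odonnell} for both facts.

Choose $d=O(m)$ with $\eta^d\leq(1-\eta)^m$. Let $\mathcal I$ be the set of $\alpha$ for which $|\alpha|$ is odd and at most $d$, and put $p=|\mathcal I|\leq2^{m+d}$. We have
\[
\sum_{|\alpha|\text{ odd}}\eta^{2|\alpha|}=\frac{\Lambda-(1+\eta^2)^{-m}}2,\qquad
\sum_{|\alpha|>d}\eta^{2|\alpha|}\leq\eta^d(1-\eta)^{-m}\leq1 .
\]
Hence $L:=\sum_{\alpha\in\mathcal I}\eta^{2|\alpha|}\geq\Lambda/4\geq 1$. Define
\[
\psi(a)=L^{-1/2}\bigl(\eta^{|\alpha|/2}h_\alpha(a)\bigr)_{\alpha\in\mathcal I},\qquad
\varphi=\psi\cdot\min\Bigl\{1,\frac R{\|\psi\|}\Bigr\},\qquad R=\frac{2\cdot3^dp^{3/2}}\zeta .
\]
Both $p$ and $R$ are $(\log n)^{O(1)}$. With $\Sigma=\EE\varphi(a)\varphi(a)^{\top}$, we claim that
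\begin{equation}
\label{eq:phi}
\EE\varphi(a)=0,\quad\|\varphi\|\leq R,\quad\|\Sigma\|_{\mathrm{op}}\leq\frac1L,\quad\tr\Sigma^2\leq\frac1L,\quad\bigl|\EE\langle\varphi(a),\varphi(a')\rangle-1\bigr|\leq\zeta .
\end{equation}
The first property holds because $\varphi$ is odd, and the second by definition. The next two follow from $0\preceq\Sigma\preceq\EE\psi\psi^\top=\operatorname{diag}(\eta^{|\alpha|}/L)$. For the last one, note that $\EE\langle\psi(a),\psi(a')\rangle=1$, that $\EE\|\psi\|^2\leq p$, and that
\[
\EE\|\psi-\varphi\|^2\leq R^{-2}\,\EE\|\psi\|^4\leq9^dp^2/R^2 .
\]
By Cauchy--Schwarz, replacing $\psi$ by $\varphi$ changes the expected inner product by at most $2\sqrt p\cdot3^dp/R=\zeta$.

\emph{Concentration.} Identify $V'$ with $V$ through $\pi$. Let $\xi_u=(a(u),a'(u))$, $s=\|x\|^2+\|y\|^2$, and $r=9\log n$. Then $\omega(x,y)=\sum_{u,w}g_{uw}$, where
\[
g_{uw}=x_uy_w\langle\varphi(a(u)),\varphi(a'(w))\rangle .
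\]
The diagonal terms are independent, and $|g_{uu}|\leq R^2|x_uy_u|$. The mean of their sum is within $\zeta s/2$ of $\langle x,y\rangle$. By Hoeffding's inequality, the sum is within $R^2\sqrt{2sr}$ of its mean with probability at least $1-2e^{-r}$.

The off-diagonal terms satisfy the assumptions of Proposition~\ref{prop:glz}. By~\eqref{eq:phi},
\[
b_1^2\leq\|x\|^2\|y\|^2\tr\Sigma^2\leq s^2/L,\qquad b_3\leq R^2\sqrt s,\qquad b_4\leq R^2 .
\]
For $b_2$, we use $\|\EE q_u(\xi_u)\varphi(a(u))\|^2\leq\|\Sigma\|_{\mathrm{op}}\,\EE q_u^2$ and the same bound for $q'_w$. The sum in the definition of $b_2$ is therefore at most
\[
\frac1L\Bigl(\sum_u|x_u|\sqrt{\EE q_u^2}\Bigr)\Bigl(\sum_w|y_w|\sqrt{\EE(q'_w)^2}\Bigr)\leq\frac sL .
\]
If $C_0$ is a large absolute constant, then $K(b_1\sqrt r+b_2r)\leq\zeta s/4$. The remaining deviations total $O(R^2r^{3/2}\sqrt s+R^2r^2)$, which is at most $\zeta s/4+O(R^4r^3/\zeta)$. The last term is below $t$ for a suitable $C_1(\eta)$, with room for rounding errors. The failure probability is at most $(K+2)n^{-9}\leq n^{-8}$.
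\end{proof}

\subsection{Proof of Theorem~\ref{th:plan}}
\label{app:plan}

We first set up notation that is shared with the next proof. Let $\Pi$ and $P$ be the matrices of $\pi$ and $\sigma$, so that $P_{uv}=1$ if and only if $\sigma(u)=v$. Using the Frobenius inner product, define
\[
Q(X,Y)=\langle X,AYB\rangle,\qquad\mis(X,Y)=2\cE-2Q(X,Y).
\]
Both are symmetric in $X$ and $Y$, because $A$ and $B$ are symmetric. If $X$ and $Y$ are permutation matrices, then $AY$ and $XB$ have entries in $\{0,1\}$. Thus
\[
\mis(X,Y)=\|AY-XB\|_F^2=\|AY-XB\|_1,
\]
where $\|\cdot\|_1$ is the entrywise norm. In particular, $\mis(P,P)=2\ed(\sigma)$. The triangle inequality along $AP,\ \Pi B,\ A\Pi,\ PB$ gives $\mis(P,P)\leq2\mis(P,\Pi)+\mis(\Pi,\Pi)$, that is,
\begin{equation}
\label{eq:triangle}
\ed(\sigma)\leq\mis(P,\Pi)+\ed(\pi).
\end{equation}

Write $A_u$ and $B_v$ for the rows of the adjacency matrices, so that $S_{uv}=\omega(A_u,B_v)$. By Lemma~\ref{lem:overlap} and a union bound, with probability at least $1-n^{-6}$,
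\begin{equation}
\label{eq:score}
|S-A\Pi B|\leq T\quad\text{entrywise.}
\end{equation}
Every doubly stochastic $X$ has the same inner product with $T$, namely
\[
\Delta:=\langle X,T\rangle=2\zeta\cE+nt .
\]

\begin{proof}[Proof of part (a)]
A Wasserstein alignment satisfies $\langle P,S\rangle\geq\langle\Pi,S\rangle$. By~\eqref{eq:score}, this implies $Q(P,\Pi)\geq Q(\Pi,\Pi)-2\Delta$, and hence $\mis(P,\Pi)\leq2\ed(\pi)+4\Delta$. Now~\eqref{eq:triangle} yields $\ed(\sigma)\leq3\ed(\pi)+8\zeta\cE+4nt$.
\end{proof}

\begin{proof}[Proof of part (b)]
Identify $V'$ with $V$ through $\pi$, so that $\Pi=I$, and let $Z=S-AB$. Consider the pseudometrics $d_A(u,w)=\|A_u-A_w\|_1$ and $d_B(v,z)=\|B_v-B_z\|_1$. Apply Lemma~\ref{lem:overlap} to $x=A_u-A_w$ and $y=B_v-B_z$. Since $\omega$ is bilinear, with probability at least $1-n^{-4}$ all quadruples satisfy
\begin{equation}
\label{eq:double}
|Z_{uv}-Z_{uz}-Z_{wv}+Z_{wz}|\leq\zeta\bigl(d_A(u,w)+d_B(v,z)\bigr)+t .
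\end{equation}
For any permutation $\sigma$, define
\[
\Err(\sigma)=\sum_u\bigl(Z_{u\sigma(u)}-Z_{uu}\bigr),\qquad
\Len(\sigma)=\sum_u\bigl(d_A(u,\sigma(u))+d_B(u,\sigma(u))\bigr).
\]
Put $\theta=\zeta\lceil\log_2n\rceil=\varepsilon/32$. We claim that
\begin{equation}
\label{eq:chain}
|\Err(\sigma)|\leq\theta\Len(\sigma)+nt .
\end{equation}

To \emph{shortcut} a non-fixed node $w$ is to replace the arcs $u\to w\to v$ of the permutation by $u\to v$ and $w\to w$. Here $u=v$ is allowed. By the triangle inequality, a shortcut does not increase $\Len$. By~\eqref{eq:double} with $z=w$, it changes $\Err$ by at most $\zeta(d_A(u,w)+d_B(w,v))+t$.

In one round, we shortcut $\lfloor k/2\rfloor$ pairwise non-consecutive nodes in every cycle of length $k\geq2$. These shortcuts remove disjoint arcs. The round therefore changes $\Err$ by at most $\zeta\Len(\sigma)$, plus $t$ per shortcut. After $\lceil\log_2n\rceil$ rounds we reach the identity, whose $\Err$ is zero, and each node has been shortcut at most once. This proves~\eqref{eq:chain}.

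Next, $\mis(P,I)=\sum_u\|A_u-B_{\sigma(u)}\|_1$. Bounding $d_A(u,\sigma(u))$ through $B_{\sigma(u)}$, and $d_B(u,\sigma(u))$ through $A_u$, we obtain
\[
\Len(\sigma)\leq2\mis(P,I)+2\mis(I,I).
\]
For a Wasserstein alignment, $0\leq\langle P-I,S\rangle=Q(P,I)-Q(I,I)+\Err(\sigma)$. Therefore
\[
\mis(P,I)-\mis(I,I)\leq2\Err(\sigma)\leq4\theta\bigl(\mis(P,I)+\mis(I,I)\bigr)+2nt .
\]
As $\theta\leq1/8$, it follows that $\mis(P,I)\leq(1+16\theta)\mis(I,I)+4nt$. Together with~\eqref{eq:triangle}, this gives $\ed(\sigma)\leq(3+\varepsilon)\ed(\pi)+4nt$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:scheme}}
\label{app:scheme}

We use the dependent rounding of Chekuri, Vondr\'ak and Zenklusen, in the special case of bipartite matchings.

\begin{proposition}[\cite{cvz}]
\label{prop:round}
For every fixed $\zeta\in(0,1/2]$, there are $c_\zeta>0$ and a randomised polynomial-time procedure that turns a doubly stochastic matrix $X$ into the matrix $M$ of a partial matching with $\EE M=(1-\zeta)X$. Every linear function $\ell$ with coefficients in $[0,1]$ satisfies
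\[
\PP\bigl(\ell(M)\leq(1-\zeta)\EE\ell(M)\bigr)\leq\exp\bigl(-c_\zeta\,\EE\ell(M)\bigr).
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{th:scheme}]
Assume~\eqref{eq:score}. Then $\Pi$ is feasible for the linear program, and any feasible $X$ satisfies $AXB\geq A\Pi B-2T$.

Each entry $(AMB)_{uv}$ is a linear function of $M$ with coefficients in $\{0,1\}$. We claim that, with probability at least $1-n^{-2}$, all entries satisfy
\[
(AMB)_{uv}\geq(1-\zeta)^2(AXB)_{uv}-t .
\]
This is trivial for entries whose mean is at most $t$. For the others, it follows from Proposition~\ref{prop:round} and a union bound, since $t\geq(\log n)^2$.

Because $(AXB)_{uv}\leq\min\{\deg(u),\deg(v)\}$, the claim gives $AMB\geq AXB-T$. Extending $M$ to a permutation matrix $P$ can only increase these entries. Hence
\[
APB\geq A\Pi B-3T .
\]
Take the inner product of this inequality first with $P$ and then with $\Pi$. By the symmetry of $Q$,
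\[
Q(P,P)\geq Q(P,\Pi)-3\Delta=Q(\Pi,P)-3\Delta\geq Q(\Pi,\Pi)-6\Delta .
\]
Since $\ed(\sigma)=\cE-Q(P,P)$, we conclude that $\ed(\sigma)\leq\ed(\pi)+12\zeta\cE+6nt$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:iso}}
\label{app:iso}

The two-dimensional WL algorithm computes, in polynomial time, a colouring $\chi\colon V\times V\to\{0,\dots,n^2-1\}$ with the following standard properties (see~\cite{cfi}):
\begin{compactenum}[(i)]
\item $\chi(u,z)$ determines $\chi(z,u)$, whether $u=z$, and whether $u$ and $z$ are adjacent;
\item for colours $i$ and $j$, the number of nodes $y$ with $\chi(u,y)=i$ and $\chi(y,z)=j$ depends only on $\chi(u,z)$;
\item the colours can be named canonically, so that the colouring $\chi'$ of $G'$ satisfies $\chi'(\pi(u),\pi(z))=\chi(u,z)$ for every isomorphism $\pi$.
\end{compactenum}
Call a matrix or relation on $V\times V$ \emph{stable} if its entries depend only on the colour. By (i) and (ii), stable matrices are closed under transposition, entrywise operations, and matrix products. If $M$ is stable, then so is $(u,w)\mapsto M_{uu}$, being the diagonal part of $M$ times the all-ones matrix.

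Following Babai~\cite{babai81}, we count the nodes that distinguish $u$ from $w$:
\[
\delta(u,w)=\bigl|\{z:\chi(u,z)\neq\chi(w,z)\}\bigr| .
\]
This is a stable metric, and $|\cN(u)\,\triangle\,\cN(w)|\leq\delta(u,w)$. Let $\delta'$ be its counterpart in $G'$. We split the proof into two lemmas, of which only the first involves the attributes.

\subsubsection{Locating nodes approximately}

\begin{lemma}
\label{lem:locate}
Let $\pi$ be an isomorphism and $\Lambda\geq10^4C_0\log n$. In polynomial time, we can compute a map $g\colon V\to V'$ such that, with probability at least $1-1/n$, all $u\in V$ satisfy
\[
\delta'(g(u),\pi(u))\leq k:=\lceil100t\rceil\,\lceil2\log_2n\rceil .
\]
\end{lemma}

\begin{proof}
We run a tournament between candidate images, in the style of Scheff\'e's method~\cite{dl}. Fix one of the $\lceil2\log_2n\rceil$ bit positions of the colour names. Let $r_u\in\{0,1\}^V$ record this bit of $\chi(u,\cdot)$, and define $r'_v$ likewise in $G'$. In the analysis, we identify $V'$ with $V$ through $\pi$, so that $r'_v=r_v$.

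Apply Lemma~\ref{lem:overlap} with $\zeta=1/100$ to all pairs $(r_{u_1}-r_{u_2},\,r'_v-r'_z)$ and all bit positions. There are $O(n^4\log n)$ such pairs, so we may assume that all the estimates hold.

Suppose that $y=r'_v-r'_z$ has $\|y\|^2\geq100t$. For every difference $x=r_{u_1}-r_{u_2}$ with $\|x\|=\|y\|$, we have $|\omega(x,y)-\langle x,y\rangle|\leq0.03\|y\|^2$. The algorithm searches for such an $x$ with $\omega(x,y)\geq0.9\|y\|^2$. One exists, namely $x=y$. Whichever is found has $\langle x,y\rangle\geq0.87\|y\|^2$. As the entries are integers,
\[
\|x-y\|_1\leq\|x-y\|^2\leq0.26\|y\|^2 .
\]
Moreover, $\langle2r_v-\mathbf1,y\rangle=\|y\|^2$ and $\langle2r_z-\mathbf1,y\rangle=-\|y\|^2$. Hence the number $\langle2r_u-\mathbf1,x\rangle$, which is computable within $G$, is positive if $\pi(u)=v$ and negative if $\pi(u)=z$.

Give each $u$ the candidate list $V'$. For every bit position and every pair $v,z$ as above, delete $z$ from the list if $\langle2r_u-\mathbf1,x\rangle>0$, and delete $v$ otherwise. The node $\pi(u)$ is never deleted. Any two survivors $v,z$ have $\|r'_v-r'_z\|^2<100t$ in every bit position, so $\delta'(v,z)\leq k$. We let $g(u)$ be any survivor.
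\end{proof}

\subsubsection{From approximate locations to an isomorphism}

\begin{lemma}
\label{lem:exact}
Let $k\geq2$. Suppose we are given $G$, $G'$, and a map $g\colon V\to V'$ such that some isomorphism $\pi$ satisfies $\delta'(g(u),\pi(u))\leq k$ for all $u$. Then an isomorphism can be computed in time $n^{O(1)}\exp\bigl((\log 2k)^{O(1)}\bigr)$.
\end{lemma}

\begin{proof}
Put $\tau=k^2$.

\emph{Step 1: exact labels.} Let $\Gamma$ be the graph on $V$ that joins distinct $u,w$ when $\delta(u,w)\leq k$. Its adjacency matrix is stable. Taking powers shows that its shortest-path distance is stable too.

Let $u_0,u_1,\dots,u_\ell$ be a shortest path in $\Gamma$, with $\ell\geq1$. Each $u_i$ is at distance $i$ from $u_0$ and at distance $|i-1|$ from $u_1$. Therefore $\chi(u_0,u_i)\neq\chi(u_1,u_i)$ for all $i$, and $\ell+1\leq\delta(u_0,u_1)\leq k$. By the triangle inequality,
\begin{equation}
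\label{eq:diam}
\delta(u,w)\leq\tau\quad\text{whenever $u$ and $w$ lie in the same component of $\Gamma$.}
\end{equation}
Define $\Gamma'$ likewise on $V'$. Since $g(u)$ and $\pi(u)$ lie in the same component of $\Gamma'$, the map $g$ reveals the image under $\pi$ of each component of $\Gamma$. Give each component and its image a common label of their own.

Now run the ordinary WL labelling scheme on both graphs, with a shared dictionary, until the partitions stop changing. The final labels are preserved by $\pi$. Call their classes \emph{cells}.

The relation of lying in the same cell is stable, by induction on the iterations. It is stable initially, by the stability of distances in $\Gamma$. Let $J$ be the $0/1$ matrix of the current partition, and let $e_u$ denote a standard basis vector. Then $u$ and $w$ have equally many neighbours in every class if and only if
\[
(e_u-e_w)^\top AJA\,(e_u-e_w)=0,
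\]
which is a stable condition. From now on, $J$ denotes the matrix of the final partition.

\emph{Step 2: small degrees.} For cells $K$ and $K_1$, possibly equal, let $\theta(K,K_1)=|\cN(u)\cap K_1|/|K_1|$ for $u\in K$. This does not depend on $u$, and it is symmetric by double counting. As in the classical reduction of colour valence~\cite{zkt}, we complement the edges between $K$ and $K_1$ whenever $\theta(K,K_1)>1/2$, without creating loops. Call the resulting graphs $F$ and $F'$.

The same pairs of labels are complemented in both graphs. Thus every label-preserving isomorphism from $F$ to $F'$ is an isomorphism from $G$ to $G'$, and $\pi$ is one of them. The adjacency relation of $F$ is stable, because the value of $\theta$ at $(u,z)$ is $(JAJ)_{uz}/\bigl((J^2)_{uu}(J^2)_{zz}\bigr)$.

For $u\in K$, Equation~\eqref{eq:diam} and the inequality $2\theta(1-\theta)\geq\min\{\theta,1-\theta\}$ give
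\[
\tau\geq\frac1{|K|}\sum_{w\in K}|\cN(u)\,\triangle\,\cN(w)|
=\sum_{K_1}2\theta(K,K_1)\bigl(1-\theta(K,K_1)\bigr)|K_1|\geq\deg_F(u).
\]

\emph{Step 3: small label classes.} We show that if a cell $K$ has $|K|\geq8\tau^3$, then every $u\in K$ lies in a component of $F$ with at most $2\tau$ nodes. For $u\in K$ and $z\in V$, let
\[
\mu(u,z)=\bigl|\{w\in K:\chi(w,z)=\chi(u,z)\}\bigr|,\qquad D_u=\{z:\mu(u,z)\leq|K|/2\}.
\]
By (ii) and the stability of $J$, the number $\mu(u,z)$ depends only on $\chi(u,z)$. Moreover,
\[
\tau|K|\geq\sum_{w\in K}\delta(u,w)=\sum_z\bigl(|K|-\mu(u,z)\bigr)\geq|D_u|\,|K|/2,
\]
so $|D_u|\leq2\tau$. We need two further facts.

(A) \emph{If $z$ and $z_1$ are adjacent in $F$, then $\mu(u,z_1)\leq\tau\mu(u,z)$.}
Let $w\in K$ satisfy $\chi(w,z_1)=\chi(u,z_1)$. By (ii), some $y$ has $\chi(w,y)=\chi(u,z)$ and $\chi(y,z_1)=\chi(z,z_1)$. This $y$ is one of the at most $\tau$ neighbours of $z_1$ in $F$. Each such $y$ serves at most $\mu(w,y)=\mu(u,z)$ nodes $w$.

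(B) \emph{If $\mu(u,z)\leq|K|/(4\tau)$, then $\mu(u,z)\leq2\tau$.}
Let $i=\chi(u,z)$. For $w,w_1\in K$, write $w\sim w_1$ if some $y$ has $\chi(w,y)=\chi(w_1,y)=i$. This relation is symmetric and depends only on $\chi(w,w_1)$. For any $w\in K$, each $y$ with $\chi(w,y)=i$ has $\mu(w,y)=\mu(u,z)$ and so belongs to $D_w$. Hence $w$ is related to at most $2\tau\mu(u,z)\leq|K|/2$ nodes.

Now let $u\sim w$. Every $w_1\in K$ with $\chi(w_1,w)=\chi(u,w)$ is also related to $w$. Thus $\mu(u,w)\leq|K|/2$, which means $w\in D_u$. All nodes counted by $\mu(u,z)$ are related to $u$, so $\mu(u,z)\leq|D_u|\leq2\tau$. This proves (B).

We have $\mu(u,u)=1$. If $\mu(u,z)\leq2\tau$ and $z_1$ is adjacent to $z$ in $F$, then (A) gives $\mu(u,z_1)\leq2\tau^2\leq|K|/(4\tau)$, and (B) improves this to $\mu(u,z_1)\leq2\tau$. By induction, the whole component of $u$ lies in $D_u$, as required.

Consequently, every component of $F$ contains at most $b=8\tau^3$ nodes of each label. The same holds for $F'$.

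\emph{Step 4: matching the components.} It suffices to find a label-preserving isomorphism between a given component of $F$ and a given component of $F'$, or to decide that there is none. The components can then be paired greedily.

We use the tower-of-groups method~\cite{fhl} together with Babai's string isomorphism theorem~\cite{babai16}. The latter states that, given a coset of a permutation group on $N$ points and two strings, the subcoset carrying one string to the other can be computed in time $\exp((\log N)^{O(1)})$, plus time polynomial in the input.

Start with the coset of all label-preserving bijections between the two components, and process the pairs of labels in turn. For each pair, restrict the current coset to the at most $2b$ nodes with these labels. Apply Babai's algorithm to its action on the at most $4b^2$ ordered pairs of these nodes, with adjacency as the string. Then replace the current coset by the preimage of the result. Restrictions and preimages take polynomial time~\cite{seress}. After $O(n^2)$ steps, exactly the label-preserving isomorphisms remain.
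\end{proof}

\textbf{Proof of Theorem~\ref{th:iso}.} Apply Lemma~\ref{lem:exact} to the map from Lemma~\ref{lem:locate}. Since $k=(\log n)^{O(1)}$, the factor $\exp((\log 2k)^{O(1)})$ is $n^{o(1)}$. We stop the algorithm if it exceeds the resulting polynomial time bound, which can only happen when the event of Lemma~\ref{lem:locate} fails.\hfill$\square$

\subsection{Proof of Theorem~\ref{th:hard}}
\label{app:hard}

We build hard instances in which $G'$ is so symmetric that the attributes can be guessed in subexponential time. Guessing the side information is also the approach to lower bounds in~\cite{gmm}. The second-moment computation is a nested version of the one for permutation mixtures~\cite{hnw}; see also~\cite{gms}.

\begin{proposition}[see \cite{chlebik}]
\label{prop:gap}
There is $\gamma\in(0,1)$ for which the following problem is NP-hard. Given a cubic graph $H_0$ with $N$ nodes and an integer $k_0$, decide whether its independence number is at least $k_0$ (a yes-instance) or less than $k_0-\gamma N$ (a no-instance).
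\end{proposition}

\begin{proof}[Proof of Theorem~\ref{th:hard}]
By~\eqref{eq:hyp}, there is $\beta\in(0,1)$ such that the problem of Proposition~\ref{prop:gap} has no randomised algorithm with running time $\exp(O(N^\beta))$. We may assume $k_0\leq N/2$, since a cubic graph has no larger independent set. We may also take $m$ to be the largest value allowed by the bound on $\Lambda$, since an algorithm can ignore coordinates.

\emph{The graphs.} Subdivide every edge of $H_0$ twice. The resulting graph $H_1$ is triangle-free, and its independence number exceeds that of $H_0$ by exactly $3N/2$. Attach a pendant edge to each new node, and let $H$ be the line graph of the result. Then $H$ has $15N/2$ nodes, maximum degree at most $4$, and no clique of size $4$. Its triangles correspond to the nodes of $H_1$, and two triangles are disjoint exactly when these nodes are non-adjacent. Put $k=k_0+3N/2$. In a yes-instance, $H$ has $k$ disjoint triangles. In a no-instance, any family of disjoint triangles has fewer than $k-\gamma N$ members.

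Let $b=N$ in case~(a) and $b=1$ in case~(b). To obtain $G$, replace each node of $H$ by a clique of size $b$, called a \emph{cloud}, and each edge by a complete bipartite graph. Thus $n=15Nb/2$. Let $G'$ consist of $k$ disjoint cliques of size $3b$ and $n-3bk$ isolated nodes. All degrees are below $5b$ in $G$ and below $3b$ in $G'$, so $\cE\leq30Nb^2$. In case~(a) we have $\cE=\Theta(n^{3/2})$, and in case~(b) the maximum degree is at most $4$.

\emph{The gap.} Every alignment satisfies
\[
\ed(\sigma)=|E|-|E'|+2x(\sigma),
\]
where $x(\sigma)$ counts the edges of $G'$ whose preimages are non-edges. In a yes-instance, some alignment $\pi_0$ has $x(\pi_0)=0$.

Consider a set $U$ of $3b$ nodes of $G$ that spans fewer than $b^2/400$ non-edges. Some node of $U$ has fewer than $b/400$ non-neighbours in $U$. Hence all but $b/400$ nodes of $U$ lie in five clouds. Call a cloud \emph{heavy} if it contains at least $b/20$ nodes of $U$. Heavy clouds must be pairwise adjacent, so there are at most three. The other clouds together contain at most $b/400+5b/20<b/2$ nodes of $U$. It follows that there are exactly three heavy clouds, that they form a triangle of $H$, and that $U$ contains more than half of each.

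Disjoint sets $U$ of this kind therefore give disjoint triangles. In a no-instance, at least $\gamma N$ of the $k$ cliques of $G'$ must have preimages that are not of this kind. Thus $x(\sigma)\geq\gamma Nb^2/400$ for every $\sigma$. Put $\varepsilon_0=\gamma/10^4$, and call $\sigma$ \emph{good} if
\[
\ed(\sigma)\leq|E|-|E'|+\varepsilon_0\,\cE .
\]
This condition is easy to check, and no-instances have no good alignment.

\emph{Guessing the attributes.} Fix a yes-instance. Let $\pi$ be $\pi_0$ followed by a uniformly random automorphism of $G'$, so that $\ed(\pi)=|E|-|E'|$ always. Let $\PP_1$ be the resulting law of $(a,a')$, and let $\PP_0$ be the law of independent standard Gaussian attributes. An algorithm as in the theorem returns a good alignment with $\PP_1$-probability at least $1/2$.

For an assignment $\alpha\colon V\to\mathbb N_0^m$, write $h_\alpha(a)=\prod_uh_{\alpha(u)}(a(u))$, and let $|\alpha|$ be the total degree. Mehler's formula gives the likelihood ratio
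\[
\mathcal L=\frac{d\PP_1}{d\PP_0}=\sum_\alpha\eta^{|\alpha|}\,h_\alpha(a)\;\EE_\pi\,h_{\alpha\circ\pi^{-1}}(a').
\]
For fixed $\alpha$, the assignment $\alpha\circ\pi^{-1}$ is uniform on an orbit $O$ of the automorphism group of $G'$. The last factor thus has squared norm $1/|O|$. By orthogonality, $\EE_0\mathcal L^2$ is the sum over all orbits of the weight $\eta^{2|\alpha|}$ of a representative.

Let $\kappa=1/(1-\eta^2)$. If a family of objects has weights $w_i\leq\eta^2$, and the weight of a multiset is the product of the weights of its members, then the finite multisets have total weight
\begin{equation}
\label{eq:multiset}
\prod_i(1-w_i)^{-1}\leq\exp\Bigl(\kappa\sum_iw_i\Bigr).
\end{equation}
The non-zero multi-indices in $\mathbb N_0^m$ have total weight $\Lambda-1$. Define the \emph{type} of a clique of $G'$ as the multiset of non-zero multi-indices assigned to it, and let $W$ be the total weight of the non-empty types. By~\eqref{eq:multiset}, $W\leq e^{\kappa\Lambda}$. When $b=1$, we also have $W\leq\Lambda^3$.

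An orbit is determined by the multiset of non-zero multi-indices on the isolated nodes and the multiset of non-empty clique types. Using~\eqref{eq:multiset} again,
\[
\EE_0\mathcal L^2\leq\exp(\kappa\Lambda+\kappa W).
\]
In case~(a), $W\leq n^{\kappa c}$. In case~(b), $W\leq n^{3c}$. Since $n=O(N^2)$, a sufficiently small $c$ gives $\EE_0\mathcal L^2\leq\exp(N^\beta)$ in both cases. By Cauchy--Schwarz,
\[
\PP_0(\text{the output is good})\geq\frac{\PP_1(\text{the output is good})^2}{\EE_0\mathcal L^2}\geq\tfrac14\exp(-N^\beta).
\]

Now run the algorithm $O(\exp(N^\beta))$ times on fresh samples from $\PP_0$, and accept if some output is good. Each run reads only polynomially many bits of the attributes, and these can be sampled with total variation error $2^{-N}$. This procedure never accepts a no-instance, and it accepts a yes-instance with probability at least $2/3$. Its running time is $\exp(O(N^\beta))$, which contradicts the choice of $\beta$.
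\end{proof}

\subsection{The case of perturbed adversarial attributes}
\label{app:smooth}

Let the adversary also choose vectors $a_0(u)\in\R^m$, and fix a noise level $\nu>0$. Suppose that
\[
a(u)=a_0(u)+U(u),\qquad a'(\pi(u))=a(u)+\nu z(u),
\]
where the $U(u)$ are uniform on $[0,1]^m$, the $z(u)$ are standard Gaussian, and all are independent. Put $\rho=e^{-2\pi^2\nu^2}$, where $\pi$ denotes the number here and in the cosines below.

\begin{proposition}
In this model, Lemma~\ref{lem:overlap} and Theorems~\ref{th:plan}--\ref{th:iso} hold with $\Lambda=(1+\rho^2)^m$, and with constants depending on $\nu$ in place of $\eta$.
\end{proposition}

\begin{proof}
Discard surplus coordinates as before. Modulo $1$, the pairs of corresponding attribute vectors are independent and identically distributed with uniform marginals, whatever $a_0$ is. For $\alpha\in\{0,1\}^m\setminus\{0\}$, the functions $h_\alpha(a)=\sqrt2\cos(2\pi\langle\alpha,a\rangle)$ are orthonormal, have mean zero, and satisfy $\EE h_\alpha(a)h_\alpha(a')=\rho^{|\alpha|}$. Let $L=\Lambda-1$ and $\varphi=L^{-1/2}(\rho^{|\alpha|/2}h_\alpha)_\alpha$. Then~\eqref{eq:phi} holds with $R=2^{(m+1)/2}$, and $p<2^m$. The concentration argument in Appendix~\ref{app:overlap} used nothing else, and the three theorems used only Lemma~\ref{lem:overlap}.
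\end{proof}

\end{document}
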